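# Model-Free Policy Identification at the Optimal Rate: A Large Deviations Analysis of Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Hu and Zhou (2026) measure the value of a trajectory by the exponential decay rate of the probability of selecting a wrong policy. Their rate belongs to a learner that stores and solves the empirical model. We ask whether a learner that keeps no model can reach it on the same data. For averaged Q-learning, the answer near a tie between two actions depends on which action returns to the tied state more often. If that action is optimal, Q-learning attains the rate exactly. Otherwise it loses at least an explicit factor, and the loss is unbounded even with three states and a fixed discount factor. We then change one line of the algorithm, so that it bootstraps from the action that is greedy for the averaged table. The resulting method attains the model-based rate exactly on every instance whose smallest gap is below an inverse-polynomial threshold, however many actions are nearly tied.

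## 1. Introduction

A fixed-budget reinforcement learning experiment has two parts. A behavior policy collects $T$ observations, and a decision rule turns them into a policy. Hu, Hu and Zhou (2026) study the first part. They take the decision rule to be the plug-in rule, which solves the empirical Markov decision process (MDP). They then evaluate a behavior policy by the decay rate $\mathcal R$ of the probability of false selection (PFS).

With $S$ states and $A$ actions, the plug-in rule stores $S^2A$ counts. Model-free methods such as Q-learning store $O(SA)$ numbers, and in the experiments of Hu et al. they select the right policy far less often. That comparison changes the data and the decision rule together. It leaves open whether, on the same data, the rate $\mathcal R$ requires a model.

**Example 1 (Repeat or Move On).** A retailer can repeat a promotion, which tends to keep a customer in the current segment, or make an offer that moves the customer elsewhere. The two actions have almost the same value. Our results show that averaged Q-learning attains the full rate when repeating is slightly better, and only a fraction of it when moving on is slightly better.

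The question presents three difficulties. First, the output of Q-learning depends on the order of the observations, so its rate cannot be read off from that of the empirical model. Second, a false selection occurs where two actions tie, which is exactly where the Bellman operator is not differentiable. Linearization therefore fails however small the gap is. Third, equality of two rates leaves no room for constant factors or higher-order remainders.

### 1.1. Main Contributions

**1.1.1. Algorithm.** We analyze *leader Q-learning*, which uses $O(SA)$ memory and $O(A)$ time per observation. On every hard instance its decay rate equals $\mathcal R$, the largest rate of any consistent rule (Theorems 1 and 2). The equality holds for each fixed instance, and the algorithm needs no knowledge of the gaps or the behavior policy.

**1.1.2. A Dichotomy for Q-Learning.** Consider a tie between two actions, and let $\kappa>1$ be the ratio of their discounted numbers of visits to the tied state. On one side of the tie, averaged Q-learning has rate exactly $\mathcal R$. On the other side, its rate is at most $(4\kappa/(1+\kappa)^2+o(1))\mathcal R$ (Theorem 3).

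**1.1.3. Unbounded Loss.** For every discount factor in $(0,1)$, there are three-state instances on which averaged Q-learning attains an arbitrarily small fraction of $\mathcal R$ (Theorem 4). The errors we construct occur on trajectories whose empirical model converges to the true one.

### 1.2. Literature Review

**1.2.1. Q-Learning.** Maximization bias is a classical concern (van Hasselt 2010). Li et al. (2024) show that Q-learning misses the minimax sample complexity by a factor of the horizon. Zhang and Xie (2026) show that ties can create a bias of order $\sqrt\alpha$ under a constant step size $\alpha$. Khamaru et al. (2021) give instance-dependent optimality guarantees, without sharp constants, for a variance-reduced variant. These results concern the estimation of values.

**1.2.2. Large Deviations.** The decay rate of the PFS is a standard criterion in ranking and selection (Glynn and Juneja 2004). Degenne (2023) and Goldberger (2026) establish its limits for adaptive sampling rules, whereas we fix the sampling rule and vary the decision rule. Large deviations of stochastic approximation iterates are studied by Dupuis and Kushner (1989) and Hult et al. (2025). Our upper bounds on rates use the change of measure of Bahadur (1960).

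**1.2.3. Closest Work.** Besides Hu et al. (2026), two papers are closest to ours. Li et al. (2023) prove that synchronous Q-learning with the averaging of Polyak and Juditsky (1992) has the smallest possible asymptotic covariance when the optimal policy is unique. We show that averaging does not in general make Q-learning efficient for policy selection.

Vieillard et al. (2020) introduced the bootstrap that we use, in their Momentum Value Iteration. Their scheme is synchronous with unit steps, and their sampling bound assumes an additional martingale property. Acting on accumulated Q-functions also appears in Even-Dar et al. (2009) and Kozuno et al. (2022). Our contribution is the exact rate of this bootstrap on a single trajectory, together with the comparison to the usual one. We know of no earlier publication that determines the selection rate of either.

Section 2 sets up the benchmark. Section 3 presents the algorithm and its optimality. Section 4 treats standard Q-learning, and Section 5 concludes. Proofs are in the Electronic Companion.

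## 2. Policy Identification from a Trajectory

In this section we specify the model and identify the best rate available to a decision rule.

### 2.1. Infinite-Horizon Discounted MDPs

The MDP $\mathcal M$ has $S$ states, $A\ge2$ actions, transition kernel $P$ and discount factor $\gamma\in[0,1)$. Rewards lie in $[0,1]$, have means $r(s,a)$, and are independent of the next state given $(s,a)$. The optimal policy $\pi^*$ is unique, and
$$\Delta=\min_{s,\ a\ne\pi^*(s)}\big(V^*(s)-Q^*(s,a)\big).$$

The observations $(s_t,a_t,r_t,s_{t+1})$, $t\le T$, come from a stationary behavior policy $\pi$ with full support. We assume that its state transition matrix $P^\pi$ is irreducible. We use the following parameters:

- $H=1/(1-\gamma)$;
- $\mu$, the smallest stationary probability of a state-action pair;
- $v_{\min}$, the smallest reward variance, assumed positive;
- $\tau$, the smallest number such that $\|\xi\|_1\le\tau\|\xi-\xi P^\pi\|_1$ for all row vectors $\xi$ with zero sum.

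Put $\Lambda=\max\{H,1/\mu,1/v_{\min},\tau\}$.

**Definition 1 (Hard Instance).** The pair $(\mathcal M,\pi)$ is *hard* if $\Delta\le\Lambda^{-k_*}$, where $k_*$ is an absolute constant fixed by the proofs.

Only the smallest gap is restricted. The other gaps are arbitrary.

### 2.2. Efficiency Measure for Decision Rules

A *profile* $\theta=(\nu,w)$ consists of a probability vector $\nu(s,a,s')$ and reward masses $w(s,a)\in[0,\nu(s,a)]$. Here $\nu(s,a)$ and $\nu(s)$ denote marginals. A profile defines an MDP with kernel and mean rewards
$$x(s'|s,a)=\frac{\nu(s,a,s')}{\nu(s,a)},\qquad y(s,a)=\frac{w(s,a)}{\nu(s,a)}.$$
At a pair of zero mass we take $x$ uniform and $y=0$. Value functions of this MDP carry the subscript $\theta$.

Let $\theta^0=(\nu^0,w^0)$ be the stationary profile of $(\mathcal M,\pi)$. Let $\partial\nu$ be the $s$-marginal of $\nu$ minus its $s'$-marginal, and call $\theta$ *balanced* if $\partial\nu=0$. Profiles carry the $\ell_1$ norm and value functions carry the supremum norm.

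Write $K(a,s'|s)=\pi(a|s)P(s'|s,a)$, and let $I_{sa}$ be the Cramér transform of the reward at $(s,a)$. Define
$$I(\theta)=\sum_{s,a,s'}\nu(s,a,s')\log\frac{\nu(s,a,s')}{\nu(s)K(a,s'|s)}+\sum_{s,a}\nu(s,a)I_{sa}(y(s,a)),$$
$$g(\theta)=\min_{s,\ a\ne\pi^*(s)}\big(V_\theta^{\pi^*}(s)-Q_\theta^{\pi^*}(s,a)\big),$$
$$\mathcal R=\inf\{I(\theta):\ \partial\nu=0,\ g(\theta)\le0\}.\tag{1}$$

**Remark 1.** The expression of Hu et al. (2026, Lemma 2) adds the constraint $\nu(s,a)=\nu(s)\pi(a|s)$. When actions are drawn at random, their frequencies can also deviate at finite cost, so the constraint must be dropped. With one state, for example, $\sum_a\pi(a)I_a(y_a)$ becomes $-\log\sum_a\pi(a)e^{-I_a(y_a)}$. We prove everything that we need about (1).

For a decision rule $\hat\pi_T$, let $\underline E$ and $\overline E$ be the lower and upper limits of $-T^{-1}\log\mathbb P(\hat\pi_T\ne\pi^*)$.

**Definition 2 (Consistency and Exact Efficiency).** A rule is *consistent* if it returns an optimal policy with probability tending to one, for every MDP and every full-support behavior policy with an irreducible state chain. It is *exactly efficient* at $(\mathcal M,\pi)$ if $\underline E=\overline E=\mathcal R$.

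To measure the effect of the order of the data, split the trajectory into $n$ blocks of length $L=\lceil\log T\rceil$. We take $T=nL$, since leftover observations change all averages by $o(1)$. Let $\zeta_t$ be the profile with unit mass at $(s_t,a_t,s_{t+1})$ and $w(s_t,a_t)=r_t$. Let $\theta_k$ be the mean of $\zeta_t$ over block $k$, and set
$$\hat\theta=\frac1n\sum_k\theta_k,\qquad\sigma^2=\frac1n\sum_k\|\theta_k-\hat\theta\|^2.$$
Thus $\hat\theta$ gives the empirical MDP $(\hat x,\hat y)$, and $\sigma$ measures how much the data vary over time. Lemma 1 shows that an error of order $\sigma^2$ does not reduce the rate.

**Lemma 1.** *There is an absolute constant $k_1$ with the following property. If $B\ge1$, $\Delta\le\Lambda^{-k_1}/B$, and $\epsilon_T\to0$ is deterministic, then*
$$\liminf_{T\to\infty}-\frac1T\log\mathbb P\Big(\|\hat\theta-\theta^0\|>1/B\ \text{ or }\ g(\hat\theta)\le B\sigma^2+\epsilon_T\Big)\ge\mathcal R.$$

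**Theorem 1.** *On a hard instance, every consistent rule satisfies $\overline E\le\mathcal R$, and the plug-in rule is exactly efficient.*

## 3. A Model-Free Algorithm with the Optimal Rate

In this section we define the algorithm and show that it depends on the order of the data only through a term of size $\sigma^2$.

### 3.1. Leader Q-Learning

Fix any $\rho\in(0,1)$ and let $\alpha_t=t^{-\rho}$. A bar denotes a time average, so $\bar Q_t=t^{-1}\sum_{j\le t}Q_j$.

> **Algorithm 1 (Leader Q-Learning).** Set $Q_1=0$. For $t=1,\dots,T$:
>
> 1. Let $\hat\pi_t$ be greedy for $\bar Q_t$, and put $V_t(s)=Q_t(s,\hat\pi_t(s))$.
> 2. Observe $(s_t,a_t,r_t,s_{t+1})$ and update the single entry
> $$Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\big(r_t+\gamma V_t(s_{t+1})\big).$$
>
> Output $\hat\pi_T$.

*Averaged Q-learning* is the same procedure with $V_t(s)=\max_aQ_t(s,a)$. In both methods, a running sum needs refreshing only when its entry is read or changed. Storing the time of the last change therefore gives $O(A)$ work per step.

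### 3.2. Optimality Analysis

For the usual bootstrap, the average of the maxima can exceed the maximum of the averages by an amount of order $\sigma$. The leader bootstrap removes this difference on every trajectory. The argument is a two-sided form of the be-the-leader inequality (Kalai and Vempala 2005).

**Lemma 2.** *For Algorithm 1 and all $s,t$, we have $V_{t+1}(s)\ge V_t(s)-H\alpha_t$ and*
$$0\le\bar V_t(s)-\max_a\bar Q_t(s,a)\le\frac Ht\Big(1+\sum_{j<t}\alpha_j\Big).$$

The next lemma is also deterministic. Write $\hat Q=Q^*_{\hat\theta}$ for the plug-in estimate.

**Lemma 3.** *On every trajectory with $\min_{s,a}\hat\nu(s,a)\ge\mu/2$, both methods satisfy*
$$\frac1T\sum_{t\le T}\|Q_t-\hat Q\|^2\le C\sigma^2+o(1),\qquad\|\bar Q_T-\hat y-\gamma\hat x\bar V_T\|\le C\sigma^2+o(1).\tag{2}$$
*Algorithm 1 also satisfies*
$$\|\bar Q_T-\hat Q\|\le C\sigma^2+o(1).\tag{3}$$
*Here $C$ is a fixed power of $\max\{H,1/\mu\}$, and $o(1)$ is uniform over trajectories. Moreover, both methods are consistent.*

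Combining (3) with Lemma 1 gives the main guarantee.

**Theorem 2.** *For every $\rho\in(0,1)$, leader Q-learning is exactly efficient on every hard instance:*
$$\lim_{T\to\infty}-\frac1T\log\mathbb P(\hat\pi_T\ne\pi^*)=\mathcal R.$$

**Remark 2.** Some restriction on the instance is necessary. Take one state, $\gamma=0$ and the uniform policy on two actions. Let the rewards be $0.1\pm0.01$ with equal probabilities for the first action, and Bernoulli($q$) for the second. By Remark 1, $\mathcal R\to\log2$ as $q\to0$. Both methods err if the second action pays $1$ at time one and is not drawn in the next $T/5$ steps. Hence $\overline E\le(\log2)/5$.

## 4. Efficiency of Averaged Q-Learning

Let $\mathcal M_0$ be an MDP with exactly two optimal deterministic policies, $\pi_{\mathsf a}$ and $\pi_{\mathsf b}$. They differ at one state $s_\circ$, where they take actions $\mathsf a$ and $\mathsf b$. Let $G_{\mathsf a}$ and $G_{\mathsf b}$ be their expected discounted numbers of visits to $s_\circ$, starting from $s_\circ$. Fix a behavior policy as in Section 2.1.

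Let $\pi^*$ be either of the two policies. Write $a^*=\pi^*(s_\circ)$, let $a'$ be the other tied action, and define
$$u_t=Q_t(s_\circ,a')-Q_t(s_\circ,a^*),$$
$$U(\theta)=Q^{\pi^*}_\theta(s_\circ,a')-V_\theta^{\pi^*}(s_\circ),\qquad\beta(\theta)=1-\frac{G_{a^*}(\theta)}{G_{a'}(\theta)}.$$
The plug-in rule decides by the sign of $U(\hat\theta)$. Q-learning decides by the sign of the time average $\bar u$.

**Lemma 4.** *For $\hat\theta$ in a fixed neighborhood of the stationary profile of $\mathcal M_0$, averaged Q-learning satisfies*
$$\bar u=U(\hat\theta)+\beta(\hat\theta)\,\overline{u^+}+O(\sigma^2)+o(1).\tag{4}$$
*For $\theta$ in the same neighborhood, $D(\theta)=Q^*_\theta(s_\circ,a')-Q^*_\theta(s_\circ,a^*)$ satisfies $D=U+\beta D^+$.*

The middle term of (4) is the maximization bias. It favors the action that returns to $s_\circ$ more often.

**Theorem 3.** *Suppose $\kappa=G_{\mathsf b}/G_{\mathsf a}>1$ in $\mathcal M_0$. Let the kernels and mean rewards of $\mathcal M_j$ converge to those of $\mathcal M_0$. Assume that all these MDPs have the same possible transitions and that their reward variances are bounded away from zero.*

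*(i) If $\pi_{\mathsf b}$ is the unique optimal policy of each $\mathcal M_j$, then averaged Q-learning is exactly efficient at $\mathcal M_j$ for all large $j$.*

*(ii) If $\pi_{\mathsf a}$ is the unique optimal policy of each $\mathcal M_j$, then*
$$\limsup_{j\to\infty}\frac{\overline E(\mathcal M_j)}{\mathcal R(\mathcal M_j)}\le\frac{4\kappa}{(1+\kappa)^2}<1.$$

The bound in (ii) does not depend on the behavior policy or on $\rho$. The ratio $\kappa$ can approach $H$, and at $\gamma=0.99$ the bound is then below $4\%$.

Part (ii) uses data whose law changes once. Data that oscillate at the speed of the step sizes can do more harm.

**Theorem 4.** *For every $\gamma\in(0,1)$ and $\delta>0$, there is a hard instance with three states, two actions and the uniform behavior policy on which averaged Q-learning has $\overline E\le\delta\mathcal R$.*

By Theorem 2, leader Q-learning has rate exactly $\mathcal R$ on these instances.

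## 5. Conclusions

On hard instances, the optimal decay rate of the PFS does not require a model. Averaged Q-learning attains it on one side of a tie and can miss it by an arbitrary factor on the other. Bootstrapping from the averaged greedy action attains it on both sides, and near multiple ties as well.

We have not determined the exact rate in Theorem 3(ii), treated the case $\kappa=1$, or optimized $k_*$. The results are asymptotic in $T$ and assume a fixed behavior policy. Combining the leader rule with adaptive data acquisition remains open.

---

# Electronic Companion: Proofs of Statements

Throughout, $C$ and $1/c$ denote positive numbers bounded by an absolute power of $\Lambda$. Their values may change from line to line.

## EC.1. Preliminaries

The function $I$ is convex and lower semicontinuous, and $I(\theta^0)=0$.

**Lemma EC.1.** *There is $c_0\ge c$ such that the following hold with $\mathcal N=\{\theta:\|\theta-\theta^0\|\le c_0\}$.*

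*(a) Every profile satisfies $\|\theta-\theta^0\|^2\le C(I(\theta)+\|\partial\nu\|_1^2)$. This constant depends only on $\tau$.*

*(b) The function $g$ is $C$-Lipschitz on $\mathcal N$. For $\theta\in\mathcal N$ and $0\le\epsilon\le c_0$, raising one mean $y(s,a)$ by $\epsilon$ raises $I$ by at most $C\epsilon(\|\theta-\theta^0\|+\epsilon)$.*

*(c) If $\hat\theta\in\mathcal N$, then $J:=n^{-1}\sum_kI(\theta_k)\ge I(\hat\theta)+c\sigma^2-C/L^2$.*

*(d) A balanced $\theta\in\mathcal N$ with $I(\theta)<\infty$ is the stationary profile of an MDP and a full-support behavior policy with an irreducible chain. From any state, the law of $m$ steps has relative entropy $mI(\theta)+o(m)$ with respect to the true law.*

*Proof.* For a signed vector $\xi$ on triples, write $\xi\otimes K$ for $\xi(s)K(a,s'|s)$. Suppose $\xi$ has total mass zero. Its state marginal $\xi_{\mathcal S}$ satisfies
$$\xi_{\mathcal S}-\xi_{\mathcal S}P^\pi=\partial\xi+\big(\text{the }s'\text{-marginal of }\xi-\xi\otimes K\big).$$
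Since $\|\xi\|_1\le\|\xi_{\mathcal S}\|_1+\|\xi-\xi\otimes K\|_1$, we get $\|\xi\|_1\le(1+\tau)(\|\xi-\xi\otimes K\|_1+\|\partial\xi\|_1)$. Consequently, if $\max_s\|K'(\cdot|s)-K(\cdot|s)\|_1\le1/(2+2\tau)$, then
$$\|\xi\|_1\le2(1+\tau)\big(\|\xi-\xi\otimes K'\|_1+\|\partial\xi\|_1\big).\tag{EC.1}$$

Let $\psi$ be the log moment generating function of the reward at $(s,a)$. Then $\psi''(\lambda)$ is the variance of a tilted law on $[0,1]$ whose density is at least $e^{-|\lambda|}$. Hence $v_{\min}e^{-|\lambda|}\le\psi''(\lambda)\le1/4$. This has two consequences:

- The function $I_{sa}(y)-2y^2$ is convex, and $I_{sa}(y)\ge2(y-r)^2$.
- Every $y$ with $|y-r|\le v_{\min}/e$ is the mean of a tilted law, and $|I_{sa}'(y)|\le e|y-r|/v_{\min}$.

Choose $c_0$ so that every $\theta\in\mathcal N$ has $\nu(s,a)\ge\mu/2$ and $|y-r|+c_0\le v_{\min}/e$, and so that (EC.1) applies to $K_\theta=\nu(s,a,s')/\nu(s)$.

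(a) Apply (EC.1) to $\xi=\nu-\nu^0$ with $K'=K$, and use Pinsker's inequality. For the rewards, use $w-w^0=\nu(y-r)+(\nu-\nu^0)r$ and the Cauchy–Schwarz inequality.

(b) On $\mathcal N$, the model $(x,y)$ is $C$-Lipschitz in $\theta$, and policy values are $C$-Lipschitz in the model. The second claim follows from the bound on $I_{sa}'$.

(c) Put $\hat K=K_{\hat\theta}$. Then
$$\frac1n\sum_k\mathrm{KL}(\nu_k\|\nu_k\otimes K)=\mathrm{KL}(\hat\nu\|\hat\nu\otimes K)+\frac1n\sum_k\mathrm{KL}(\nu_k\|\nu_k\otimes\hat K).$$
For $\xi=\nu_k-\hat\nu$ we have $\xi-\xi\otimes\hat K=\nu_k-\nu_k\otimes\hat K$ and $\|\partial\xi\|_1\le4/L$. By Pinsker's inequality and (EC.1), the last average is at least $cn^{-1}\sum_k\|\nu_k-\hat\nu\|_1^2-C/L^2$.

By strong convexity, the reward part of $J$ exceeds that of $I(\hat\theta)$ by at least $2n^{-1}\sum_{k,s,a}\nu_k(s,a)(y_k-\hat y)^2$. Now use $w_k-\hat w=\nu_k(y_k-\hat y)+(\nu_k-\hat\nu)\hat y$.

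(d) Use the kernel $K_\theta$ and the tilted reward laws with means $y$. By (EC.1), $\nu$ is the only stationary law of this chain. It charges every pair, so the chain is irreducible. The entropy formula follows from the chain rule and the ergodic theorem. ∎

Since $g(\theta^0)=\Delta\le H$, parts (a) and (b) give $\mathcal R\ge c\Delta^2$. Raising one mean of $\theta^0$ by $\Delta$ gives a bound in the other direction. Thus, for $\Delta\le c$, the infimum in (1) is attained at a profile $\theta^*$ in the interior of $\mathcal N$, and
$$c\Delta^2\le\mathcal R\le C\Delta^2,\qquad\|\theta^*-\theta^0\|\le C\Delta.\tag{EC.2}$$

Finally, the data-processing inequality gives $\mathbb P'(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2$ for every event $\mathcal E$. For laws $\mathbb P'_T$ of the trajectory, it follows that
$$\mathbb P_T'(\hat\pi_T\ne\pi^*)\to1\quad\Longrightarrow\quad\overline E\le\limsup_{T\to\infty}\tfrac1T\mathrm{KL}(\mathbb P_T'\|\mathbb P_T).\tag{EC.3}$$

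## EC.2. Proof of Lemma 1

We first bound the tail of $J$. Condition on the past at the start of a block, and consider a state-action path with empirical law $\nu$. Its probability times $e^{L\,\mathrm{KL}(\nu\|\nu\otimes K)}$ equals its probability under its own empirical kernel. These numbers sum to at most one for each $\nu$, and there are at most $(L+1)^{S^2A}$ possible $\nu$.

Given the path, the rewards are independent. The mean $y$ of the $m$ rewards at a pair satisfies the Chernoff bound $\mathbb P(mI_{sa}(y)\ge z)\le2e^{-z}$. Hence, for $0<\delta<1$,
$$\mathbb E\big[e^{(1-\delta)LI(\theta_k)}\mid\text{past}\big]\le(L+1)^{S^2A}(2/\delta)^{SA}.$$
Multiply over the blocks, use $n\log(L+1)=o(T)$, and let $\delta\downarrow0$. This gives $\mathbb P(J\ge z)\le e^{-Tz+o(T)}$ for every $z>0$.

Fix $z<\mathcal R$. It now suffices to show that, for large $T$, the event in the lemma does not meet $\{J\le z\}$. On $\{J\le z\}$, convexity gives $I(\hat\theta)\le C\Delta^2$, so $\|\hat\theta-\theta^0\|\le C\Delta+o(1)$. This is below $\min\{c_0,1/B\}$ if $k_1$ and $T$ are large.

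Suppose that for infinitely many $T$ some trajectory has both $J\le z$ and $g(\hat\theta)\le B\sigma^2+\epsilon_T$. Along a subsequence, $\hat\theta\to\theta$ and $\sigma^2\to\varsigma$. The profile $\theta$ is balanced and lies within $C\Delta$ of $\theta^0$. By Lemma EC.1(b, c),
$$I(\theta)+c\varsigma\le z,\qquad g(\theta)^+\le\min\{B\varsigma,C\Delta\}.$$
Raise the mean reward at the pair attaining $g(\theta)$ by $g(\theta)^+$. This leaves $V_\theta^{\pi^*}$ unchanged, so the new profile is feasible in (1). Therefore
$$\mathcal R\le I(\theta)+C\Delta\,g(\theta)^+\le I(\theta)+CB\Delta\varsigma.$$
For large $k_1$ we have $CB\Delta\le c$. Then $\mathcal R\le z$, a contradiction. ∎

## EC.3. Proof of Theorem 1

In $\theta^*$, raise the mean reward at the pair attaining $g$ by a small $\epsilon>0$. The new profile has $g<0$, so $\pi^*$ is not optimal for it. Realize this profile by Lemma EC.1(d). Consistency and (EC.3) give $\overline E\le\mathcal R+C\epsilon$, and we let $\epsilon\downarrow0$.

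The plug-in rule returns $\pi^*$ whenever $g(\hat\theta)>0$, so Lemma 1 gives $\underline E\ge\mathcal R$. It is consistent by the ergodic theorem. ∎

## EC.4. Proof of Lemma 2

All iterates lie in $[0,H]$, so $\|Q_{t+1}-Q_t\|\le H\alpha_t$. Fix $s$ and let $m_t=\max_a\sum_{j\le t}Q_j(s,a)$. Evaluating the sums at $\hat\pi_t(s)$ and at $\hat\pi_{t+1}(s)$ gives
$$V_t(s)-H\alpha_t\le Q_{t+1}(s,\hat\pi_t(s))\le m_{t+1}-m_t\le V_{t+1}(s).$$
The outer terms give the first claim. Summing over time, with $m_1=V_1(s)$, gives the second. ∎

## EC.5. Proof of Lemma 3

In this proof, $C$ and $1/c$ are bounded by a fixed power of $\max\{H,1/\mu\}$. Define
$$F(\theta;Q,V)(s,a)=w(s,a)+\gamma\sum_{s'}\nu(s,a,s')V(s')-\nu(s,a)Q(s,a).$$
This is linear in $\theta$ and affine in $(Q,V)$. Both methods satisfy $Q_{t+1}-Q_t=\alpha_tF(\zeta_t;Q_t,V_t)$.

*Step 1: Passing to blocks.* For any bounded sequence $X_t$, summation by parts gives
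$$\max_{t\le T}\Big\|\sum_{j\le t}\frac{X_{j+1}-X_j}{\alpha_j}\Big\|=O(T^\rho).\tag{EC.4}$$
Both $Q_t$ and $V_t$ have total variation $O(T^{1-\rho})$ up to time $T$. For the leader bootstrap this holds because $V_t(s)$ is bounded and, by Lemma 2, its downward steps sum to $O(T^{1-\rho})$.

Let $Q^{(k)},V^{(k)}$ be the values at the first time of block $k$, and let $h_k$ be the sum of the step sizes in that block. Put
$$\varepsilon_k=\frac1k+\max_{t\in\text{block }k}\big(\|Q_t-Q^{(k)}\|+\|V_t-V^{(k)}\|\big).$$
The $\varepsilon_k$ are bounded, and $\sum_k\varepsilon_k=o(n)$. Within block $k$ we have $\sum_t|\alpha_t-h_k/L|\le2h_k/k$. Hence
$$\big\|Q^{(k+1)}-Q^{(k)}-h_kF(\theta_k;Q^{(k)},V^{(k)})\big\|\le Ch_k\varepsilon_k.\tag{EC.5}$$
Applying (EC.4) to $Q_t$ and freezing the iterates on each block gives
$$\max_{m\le n}\Big\|\sum_{k\le m}F(\theta_k;Q^{(k)},V^{(k)})\Big\|=o(n).\tag{EC.6}$$

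*Step 2: Tracking.* Let $\theta$ be any profile with $\nu(s,a)\ge\mu/2$ for all pairs. Put $d_k=\|\theta_k-\theta\|$ and $e_k=\|Q^{(k)}-Q_\theta^*\|$. We claim that
$$\frac1n\sum_k\big(e_k^2+\|V^{(k)}-V^*_\theta\|^2\big)\le\frac Cn\sum_kd_k^2+o(1).\tag{EC.7}$$
For averaged Q-learning, both sums may also be restricted to any interval of blocks.

For averaged Q-learning set $f_k=0$. For Algorithm 1 set $f_k=\|\bar Q_t-Q^*_\theta\|$, where $t$ is the first time of block $k$. In the latter case $\hat\pi_t$ is $2f_k$-greedy for $Q^*_\theta$. So in both cases
$$\|V^{(k)}-V_\theta^*\|\le e_k+2f_k.$$

To bound $f_k$ for Algorithm 1, replace $\theta_k$ by $\theta$ in (EC.6), divide by $m$, and apply Lemma 2. This gives
$$\big\|F(\theta;\bar Q_{mL},\max_a\bar Q_{mL})\big\|\le\frac Cm\sum_{k\le m}d_k+\frac{o(n)}m.$$
The vector on the left is the Bellman residual of $\bar Q_{mL}$, weighted by $\nu(s,a)$. The Bellman operator is a contraction, so $f_{m+1}$ obeys a bound of the same form. Since also $f_k\le H$, Hardy's inequality yields
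$$\sum_kf_k^2\le C\sum_kd_k^2+o(n).$$

Next, $F(\theta;Q,V)=\nu\cdot[\gamma x(V-V_\theta^*)-(Q-Q^*_\theta)]$. Whenever $h_k\le1$, (EC.5) therefore gives
$$e_{k+1}\le(1-ch_k)e_k+Ch_k(d_k+f_k+\varepsilon_k),\qquad c=(1-\gamma)\mu/2.$$
Squaring by convexity and rearranging, we obtain
$$e_k^2\le\frac{e_k^2-e_{k+1}^2}{ch_k}+C(d_k^2+f_k^2+\varepsilon_k^2).$$
Since $1/h_k$ increases, the first terms sum over any interval to at most $H^2/(ch_n)=o(n)$. Only $o(n)$ blocks have $h_k>1$. This proves (EC.7), and the choice $\theta=\hat\theta$ gives the first bound in (2).

*Step 3: The averaged equation.* Take $\theta=\hat\theta$ and write $\hat V=V^*_{\hat\theta}$. By linearity, $\sum_kF(\theta_k-\hat\theta;\hat Q,\hat V)=0$. Subtract this from (EC.6) with $m=n$ to get
$$\|F(\hat\theta;\bar Q_T,\bar V_T)\|\le\frac1n\sum_kd_k\big(e_k+\|V^{(k)}-\hat V\|\big)+o(1)\le C\sigma^2+o(1).$$
The last step uses (EC.7). Dividing by $\hat\nu(s,a)$ gives the second bound in (2). For Algorithm 1, Lemma 2 lets us replace $\bar V_T$ by $\max_a\bar Q_T$, and contraction gives (3).

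*Step 4: Consistency.* By the ergodic theorem, $\mathbb E\|\theta_k-\theta^0\|^2\to0$ uniformly in $k$. Hence (EC.7) with $\theta=\theta^0$ gives $\bar Q_T\to Q^*$ in probability. This step uses neither uniqueness of $\pi^*$ nor $v_{\min}>0$. ∎

## EC.6. Proof of Theorem 2

Let $B=\max\{2/\mu,2C\}$, with $C$ from (3). Suppose that $\|\hat\theta-\theta^0\|\le1/B$ and $\hat\pi_T\ne\pi^*$. If $g(\hat\theta)>0$, then $\hat Q=Q^{\pi^*}_{\hat\theta}$, so
$$g(\hat\theta)\le2\|\bar Q_T-\hat Q\|\le B\sigma^2+o(1).$$
The same bound is trivial if $g(\hat\theta)\le0$. For large enough $k_*$, Lemma 1 gives $\underline E\ge\mathcal R$. Consistency and Theorem 1 give $\overline E\le\mathcal R$. ∎

## EC.7. Proof of Lemma 4

Choose the neighborhood and $\delta_0>0$ so that, throughout it, every action used by neither policy has optimality gap at least $\delta_0$. If $\|Q_t-\hat Q\|<\delta_0/2$, no such action is greedy for $Q_t$. In all cases, therefore,
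$$\big|V_t(s)-Q_t(s,\pi^*(s))-\mathbf 1\{s=s_\circ\}u_t^+\big|\le\frac{4H}{\delta_0^2}\|Q_t-\hat Q\|^2.\tag{EC.8}$$
Average this over $t$ and insert it into (2). The result is a linear equation for $\bar Q_T$, whose solution is
$$\bar Q_T=Q^{\pi^*}_{\hat\theta}+\overline{u^+}\,N+O(\sigma^2)+o(1).$$
Here $N(s,a)$ is the expected discounted number of later visits to $s_\circ$ in the empirical MDP, starting from $(s,a)$ and then following $\pi^*$.

For a tied action $a$, let $\phi_a$ be the expected discount at the first return to $s_\circ$. Then $G_a=1/(1-\phi_a)$ and $N(s_\circ,a)=\phi_aG_{a^*}$. Hence $N(s_\circ,a')-N(s_\circ,a^*)=\beta$, which proves (4).

The same calculation applies to the Bellman equation of $Q^*_\theta$ without error terms. It gives $D=U+\beta D^+$. ∎

## EC.8. Proof of Theorem 3

Along the sequence, $\Lambda$ is bounded and $\Delta\to0$. Constants in this proof may depend on the sequence but not on $j$.

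*(i)* Here $\beta<0$ near $\mathcal M_0$. Take $B$ and $j$ large enough that $\|\hat\theta-\theta^0\|\le1/B$ implies both $\beta(\hat\theta)<0$ and the conclusion of Lemma 4. On this event, a false selection can occur in two ways.

- If $\hat\pi_T=\pi_{\mathsf a}$, then $\bar u\ge0$. By (4), $g(\hat\theta)\le-U(\hat\theta)\le O(\sigma^2)+o(1)$.
- If $\hat\pi_T\notin\{\pi_{\mathsf a},\pi_{\mathsf b}\}$, then $\|\bar Q_T-\hat Q\|\ge\delta_0/2$. By (2), $g(\hat\theta)\le H\le O(\sigma^2)+o(1)$.

Enlarge $B$ to cover both constants. For large $j$, Lemma 1 gives $\underline E\ge\mathcal R$, and Theorem 1 gives equality.

*(ii)* Near $\mathcal M_0$ we have $g=-U$. Moreover $U(\theta^*)=0$, since otherwise a point between $\theta^0$ and $\theta^*$ would be feasible and cheaper. For $z\in[0,2]$, put
$$\theta(z)=\theta^0+z(\theta^*-\theta^0).$$
By (EC.2), for large $j$ these are balanced profiles in $\mathcal N$. Their entries on the possible transitions are bounded away from zero.

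On such profiles, $U$ has bounded second derivatives and $I$ has bounded third derivatives. For the reward terms this follows from $I_{sa}'''=-\psi'''/(\psi'')^3$. Since $\theta^0$ minimizes $I$, Taylor's formula gives
$$I(\theta(z))=z^2\mathcal R+O(\Delta^3),\qquad U(\theta(z))=(z-1)\Delta+O(\Delta^2).$$
By Lemma 4, $D=U$ when $U\le0$, and $D=(G_{\mathsf b}/G_{\mathsf a})U$ when $U>0$.

Set $z_1=2/(1+\kappa)$ and $z_2=2\kappa/(1+\kappa)$, and fix $p\in(1/(1+\kappa),1)$. For large $j$,
$$(1-p)D(\theta(z_1))+pD(\theta(z_2))=\frac{\kappa-1}{\kappa+1}\big(p\kappa-(1-p)\big)\Delta+o(\Delta)>0.$$
Let $\mathbb P'$ realize $\theta(z_1)$ on the first $\lfloor(1-p)n\rfloor$ blocks and $\theta(z_2)$ on the rest, as in Lemma EC.1(d). Apply (EC.7) to each of the two intervals. Under $\mathbb P'$, the average $\bar u$ converges in probability to the positive number displayed above. So (EC.3) gives
$$\overline E\le\big((1-p)z_1^2+pz_2^2\big)\mathcal R+O(\Delta^3).$$
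Divide by $\mathcal R\ge c\Delta^2$. Let $j\to\infty$, and then let $p\downarrow1/(1+\kappa)$. The coefficient tends to $4\kappa/(1+\kappa)^2$. ∎

## EC.9. Proof of Theorem 4

*The instance.* The states are $0,1,2$. Put $p=1/(1+\gamma)$, and take $\epsilon,\Delta\in(0,1/8]$.

- Action $\mathsf a$ moves along the cycle $0\to1\to2\to0$ and has mean reward $1/2$.
- At states $1$ and $2$, action $\mathsf b$ makes the same move and has mean reward $1/4$.
- At state $0$, action $\mathsf b$ has mean reward $1/2-\Delta$. It stays at $0$ with probability $p$ and otherwise moves to $2$.

The reward at $(2,\mathsf a)$ is Bernoulli. Every other reward equals its mean $\pm\epsilon$ with equal probabilities.

The optimal policy always plays $\mathsf a$, its value function is constant, and the smallest gap is $\Delta$. For fixed $\epsilon$, the instance is hard once $\Delta$ is small. Lemma 4 applies with $s_\circ=0$, and $\beta>0$ because
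$$\phi_{\mathsf b}=p\gamma+(1-p)\gamma^2>\gamma^3=\phi_{\mathsf a}.$$
Below, $C_\gamma$ depends only on $\gamma$. This is legitimate because the constants in Lemmas 3, 4 and EC.1(a) do not involve $v_{\min}$.

*The rate $\mathcal R$ is large.* Regard $U$ as a function of $(x,y)$. At the true model its derivative in $x$ vanishes, because $V^*$ is constant. Its derivative in $y(2,\mathsf a)$ is a multiple of $p\gamma^2+(1-p)-\gamma$, which is zero. At every other pair, $I_{sa}(y)\ge(y-r)^2/(2\epsilon^2)$. Taylor's formula and Lemma EC.1(a) give
$$\Delta\le U(\theta^*)-U(\theta^0)\le C_\gamma\big(\epsilon\sqrt{\mathcal R}+\mathcal R\big).$$
For fixed $\epsilon$ and small $\Delta$, (EC.2) gives $\mathcal R\le\epsilon^2$. Hence
$$\mathcal R\ge\Delta^2/(C_\gamma\epsilon^2).\tag{EC.9}$$

*An oscillating law.* Put $\varphi_t=4\sum_{j<t}\alpha_j$, and let $m>0$ be small. Under $\mathbb P'$, the reward at $(2,\mathsf a)$ at time $t$ is Bernoulli with mean $1/2+m\cos\varphi_t$. Everything else is unchanged. Then $\mathrm{KL}(\mathbb P'\|\mathbb P)\le4m^2T$. We write $o_P(1)$ for terms that vanish in $\mathbb P'$-probability.

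For a sequence $X_t$, define $\widetilde X=T^{-1}\sum_te^{-i\varphi_t}X_t$. Apply (EC.4) to $e^{-i\ell\varphi_t}$ for $\ell=1,2$, and to $e^{-i\varphi_t}Q_t$. This gives
$$\frac1T\sum_te^{-i\ell\varphi_t}\to0,\qquad\frac1T\sum_te^{-i\varphi_t}F(\zeta_t;Q_t,V_t)=4i\widetilde Q+o(1).\tag{EC.10}$$

Let $\varphi^{(k)}$ be the phase at the start of block $k$. The phase moves by $4h_k$ over that block, and $n^{-1}\sum_kh_k\to0$. Let $\mathbf e$ be the vector whose only nonzero entry is $w(2,\mathsf a)=\nu^0(2,\mathsf a)$. By the ergodic theorem,
$$\frac1n\sum_k\big\|\theta_k-\theta^0-m\cos(\varphi^{(k)})\,\mathbf e\big\|^2=o_P(1).$$
Thus $\hat\theta=\theta^0+o_P(1)$ and $\sigma^2\le m^2+o_P(1)$.

Now freeze $Q_t,V_t,\varphi_t$ on each block in (EC.10), and substitute this approximation of $\theta_k$. We obtain
$$\widetilde Q(s,a)=\lambda_s\Big(\frac m2\mathbf 1\{(s,a)=(2,\mathsf a)\}+\gamma\sum_{s'}P(s'|s,a)\widetilde V(s')\Big)+o_P(1).\tag{EC.11}$$
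Here $\lambda_s=\nu^0(s,a)/(\nu^0(s,a)+4i)$. It does not depend on $a$, because the behavior policy is uniform, and $0<|\lambda_s|\le1/4$.

*The oscillation reaches $u_t$.* Write $\approx$ for equality up to $C_\gamma(\overline{|u|}+m^2)+o_P(1)$. Clearly $\widetilde u\approx0$. By (EC.8) and (2), $\widetilde V(s)\approx\widetilde Q(s,\mathsf a)$. Then (EC.11) gives
$$\widetilde V(1)\approx\gamma\lambda_1\widetilde V(2),\qquad\widetilde V(0)\approx\gamma^2\lambda_0\lambda_1\widetilde V(2),$$
$$0\approx\widetilde u\approx\gamma\lambda_0\big[p\gamma^2\lambda_0\lambda_1+(1-p)-\gamma\lambda_1\big]\widetilde V(2).$$
Since $1-p\ge\gamma/2$, the bracket has modulus at least $3\gamma/16$. Hence $\widetilde V(2)\approx0$ and $\widetilde V(0)\approx0$. Equation (EC.11) at $(2,\mathsf a)$ now yields
$$m\le C_\gamma\big(\overline{|u|}+m^2\big)+o_P(1).\tag{EC.12}$$

*Q-learning errs under $\mathbb P'$.* By (4),
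$$\beta\,\overline{u^+}-\bar u\le\Delta+C_\gamma m^2+o_P(1).$$
A correct selection requires $\bar u\le0$. In that case both terms on the left are nonnegative, so
$$\overline{|u|}=2\overline{u^+}-\bar u\le C_\gamma(\Delta+m^2)+o_P(1).$$
With (EC.12), a correct selection therefore implies $m\le C_1(\Delta+m^2)+o_P(1)$, where $C_1$ depends only on $\gamma$.

Take $m=2C_1\Delta$. For small $\Delta$ we have $m>C_1(\Delta+m^2)$, so the probability of a correct selection under $\mathbb P'$ tends to zero. By (EC.3), $\overline E\le16C_1^2\Delta^2$.

Together with (EC.9), this gives $\overline E/\mathcal R\le C_\gamma\epsilon^2$. Choose $\epsilon$ so that the right side is at most $\delta$, and then choose $\Delta$ small enough. ∎
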